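\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\wh}{\hat{\w}}
\newcommand{\eps}{\varepsilon}
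\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\OPT}{\mathit{OPT}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}

\title{Optimal Active Learning for Single Neuron Models via Residual Refitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many labels must be queried to fit a single neuron model $f(\X\w)$, with $\X\in\R^{n\times d}$ and $f$ an $L$-Lipschitz non-linearity, to an arbitrary target vector. We prove that $O(d/(\gamma\eps))$ independent leverage score samples suffice to reach squared error $(1+\gamma)\OPT+\eps L^2\|\X\w^*\|_2^2$. When $d=\Omega(\log(1/\eps))$, this is optimal up to a constant factor, even among adaptive algorithms.

The best previous bound was $\tilde O(d/\eps^2)$, both for constant $\gamma$ and for $\gamma=\eps$. In the first case we obtain $O(d/\eps)$, answering a question of Gajjar et al.\ (COLT 2024). In the second we remove every logarithmic factor from the bound of Li and Tai (ICLR 2025). The improvement comes from the fitting procedure, which uses the samples only to estimate the residual of the current fit. It extends to sums of neurons and to unknown non-linearities. For an unknown non-linearity the cost grows by one factor of $\log n$, which we show non-adaptive algorithms cannot avoid.
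\end{abstract}

\section{Introduction}
A single neuron (or single index) model is a function $\x\mapsto f(\langle\w,\x\rangle)$, specified by weights $\w\in\R^d$ and a scalar non-linearity $f$. Given points $\x_1,\ldots,\x_n$, arranged as the rows of a matrix $\X$, and labels $y_1,\ldots,y_n$, we want weights with small loss
\[
\|f(\X\w)-\y\|_2^2=\sum_{i=1}^n\big(f(\langle\w,\x_i\rangle)-y_i\big)^2 .
\]
When such a model serves as a surrogate for a parametric differential equation, the points are free but each label costs a numerical solve. Moreover, the quantity being modeled is rarely an exact neuron. This leads to \emph{agnostic active learning}: the algorithm sees $\X$, chooses which labels to read, and must compete with the best weights whatever $\y$ is.

Gajjar, Hegde, and Musco \cite{GHM} introduced this problem for Lipschitz $f$. They showed that $O(d^2\log(1/\eps)/\eps^4)$ labels give a constant factor approximation, up to an additive error proportional to $\eps$, and that some additive error is unavoidable with $\mathrm{poly}(d)$ labels. Later work reduced the number of labels to $\tilde O(d/\eps^2)$ \cite{GTXHLM} and the approximation factor to $1+\eps$ \cite{LT}. The authors of \cite{GTXHLM} asked whether a linear dependence on $1/\eps$ is possible. We show that it is, and we find the optimal trade-off between the number of labels and the two kinds of error.

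\subsection{Our Contributions}
For $L>0$, let $\Lip_L$ be the set of $L$-Lipschitz functions $f:\R\to\R$ with $f(0)=0$. The last condition is only a normalization, since $f(0)$ can be subtracted from both $f$ and $\y$. We give the multiplicative and additive errors separate parameters.

\begin{problem}[Active Single Neuron Regression]\label{prob}
We are given $\X\in\R^{n\times d}$, $f\in\Lip_L$, and query access to $\y\in\R^n$. Let $\OPT=\min_{\w}\|f(\X\w)-\y\|_2^2$, and let $\w^*$ be a minimizer for which $\|\X\w^*\|_2$ is smallest. Using few queries, find $\wh$ with
\begin{equation}\label{eq:goal}
\|f(\X\wh)-\y\|_2^2\le(1+\gamma)\,\OPT+\eps L^2\|\X\w^*\|_2^2 .
\end{equation}
\end{problem}

We select queries from the same distribution as \cite{GHM}.

\begin{definition}[Leverage Score]
Row $i$ of $\X$ has leverage score $\tau_i=\x_i^T(\X^T\X)^{+}\x_i$, where $+$ denotes the pseudoinverse.
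\end{definition}

\begin{theorem}[Main Result]\label{thm:main}
Let $\X\in\R^{n\times d}$, $\y\in\R^n$, $f\in\Lip_L$, and $\gamma,\eps\in(0,1]$. Algorithm~\ref{alg} reads at most $68\,d/(\gamma\eps)$ entries of $\y$, drawn independently with probabilities proportional to the leverage scores, and returns $\wh$ with
\[
\E\,\|f(\X\wh)-\y\|_2^2\le\inf_{\w\in\R^d}\Big[(1+\gamma)\|f(\X\w)-\y\|_2^2+\eps L^2\|\X\w\|_2^2\Big].
\]
Consequently, $O(d/(\gamma\eps))$ queries suffice to satisfy \eqref{eq:goal} with probability at least $9/10$.
\end{theorem}

The algorithm is \emph{non-adaptive}: all queries are fixed before any label is seen. Table~\ref{tab} compares it with earlier results.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Non-linearity & Reference & Factor on $\OPT$ & Queries\\
\midrule
known & Gajjar, Hegde, Musco \cite{GHM} & $O(1)$ & $O(d^2\log(1/\eps)/\eps^4)$\\
 & Gajjar et al.\ \cite{GTXHLM} & $O(1)$ & $O(d\log^3(d)/\eps^2)$\\
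 & Li, Tai \cite{LT} & $1+\eps$ & $O(d\,\mathrm{polylog}(d/\eps)/\eps^2)$\\
 & Theorem~\ref{thm:main}, $\gamma=1$ & $2$ & $O(d/\eps)$\\
 & Theorem~\ref{thm:main}, $\gamma=\eps$ & $1+\eps$ & $O(d/\eps^2)$\\
\midrule
unknown & Gajjar et al.\ \cite{GTXHLM} & $O(1)$ & $O(d(\log^2n+\log^3d)/\eps^2)$\\
 & In et al.\ \cite{ILTW} & $1+\eps$ & $O(d\,\mathrm{polylog}(n/\eps)/\eps^2)$\\
 & Theorem~\ref{thm:ext} & $1+\gamma$ & $O(d\log(en/d)/(\gamma\eps))$\\
\bottomrule
\end{tabular}
\caption{Queries sufficient for additive error $\eps L^2\|\X\w^*\|_2^2$ with constant probability.}
\label{tab}
\end{table}

Theorem~\ref{thm:main} is tight in $d$, $\gamma$, and $\eps$ simultaneously. A matching lower bound was already known for $\gamma=\eps$ \cite{LT}. We prove one for every $\gamma$.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\gamma\in(0,1]$, $0<\eps\le1/512$, $d\ge32\ln(1/\eps)$, $f(t)=\relu(t-1)$, and $L=1$. There is a matrix $\X$ with $d$ columns such that any randomized, adaptive algorithm that satisfies \eqref{eq:goal} with probability at least $2/3$ for every $\y$ makes $\Omega(d/(\gamma\eps))$ queries in the worst case. Even if $\OPT=0$ is promised, $\Omega(d/\eps)$ queries are necessary.

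For each fixed positive integer $\beta$, the same bounds hold for $f=\relu$ when $d$ is sufficiently large and $d^{-\beta}\le\eps\le1/512$, with constants depending on $\beta$.
\end{theorem}

Our method also applies to two settings proposed in \cite{GHM}: multi-index models, and non-linearities that must be learned along with the weights.

\begin{theorem}[Several Neurons and Unknown Non-Linearities]\label{thm:ext}
Let $\X\in\R^{n\times d}$ with $n\ge d$, let $q$ be a positive integer, and let $\gamma,\eps\in(0,1]$. There is a non-adaptive algorithm whose output satisfies, for every $\y$ and every competitor $(f_k,\w_k)_{k\le q}$,
\[
\E\,\Big\|\sum_{k=1}^q\hat f_k(\X\wh_k)-\y\Big\|_2^2\le(1+\gamma)\Big\|\sum_{k=1}^qf_k(\X\w_k)-\y\Big\|_2^2+\eps L^2\sum_{k=1}^q\|\X\w_k\|_2^2 .
\]
\begin{enumerate}
\item[(i)] If $f_1,\ldots,f_q\in\Lip_L$ are given and $\hat f_k=f_k$, it makes at most $68\,qd/(\gamma\eps)$ queries.
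\item[(ii)] If the $f_k$ and $\hat f_k$ range over all of $\Lip_L$, it makes $O(qd\log(en/d)/(\gamma\eps))$ queries.
\end{enumerate}
\end{theorem}

In et al.\ \cite{ILTW} ask whether the dependence on $n$ can be removed when $f$ is unknown. It cannot. In the next statement, $\OPT$ and $\w^*$ are defined by minimizing over both $f\in\Lip_1$ and $\w$, and the left side of \eqref{eq:goal} uses the algorithm's own $\hat f\in\Lip_1$.

\begin{theorem}[Lower Bound for Unknown Non-Linearities]\label{thm:lower2}
Let $\gamma\in(0,1]$, $0<\eps\le1/512$, $d\ge1/\eps$, and $n\ge(d/(\gamma\eps))^2$. There is an $\X\in\R^{n\times d}$ such that any non-adaptive algorithm that satisfies \eqref{eq:goal} with probability at least $9/10$ for every $\y$ makes $\Omega(d\log(n)/(\gamma\eps))$ queries in the worst case. Adaptive algorithms need $\Omega(\log n)$ queries already for $d=1$.
\end{theorem}

\subsection{Related Work}
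For linear regression, $\Theta(d/\eps)$ queries are necessary and sufficient for a $(1+\eps)$-approximation \cite{CP}. Recent work on constrained linear regression obtains a $1/\eps$ dependence for convex constraints and shows that non-convex ones can force $1/\eps^2$ \cite{GKMMZ}. Computationally efficient query algorithms for multi-index models are known for Gaussian data \cite{DKKTZ}. We make no assumption on $\X$, and we count only queries.

The earlier algorithms for Problem~\ref{prob} and its $\ell_p$ variants \cite{GHM,HLST,GTXHLM,LT,ILTW} minimize a reweighted loss on the sampled rows, with a norm constraint or penalty. The penalty we use comes from \cite{GTXHLM}. These analyses control the sampled loss uniformly in $\w$ by nets or Dudley's integral, which costs logarithmic factors. The localized estimates of \cite{LT} might also be tuned to improve the power of $\eps$ for constant $\gamma$, although no such result is stated there and the logarithms would remain. The shape of our trade-off is familiar from the ``optimistic rates'' of Srebro, Sridharan, and Tewari \cite{SST}, which assume a bounded loss and also carry logarithmic factors.

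The algorithm closest to ours comes from linear approximation theory. Wasilkowski and Wo\'zniakowski \cite{WW} approximate an orthogonal projection by repeatedly estimating the coefficients of the current residual from leverage score samples. Krieg \cite{Krieg} doubles the batch size in each round and obtains rates with no logarithmic loss. When $f$ is the identity and the penalty is dropped, our update is theirs, and we borrow Krieg's doubling schedule. Their analysis works coefficient by coefficient in an orthonormal basis, so it needs a linear model. We show that a similar recursion holds for a penalized fit over a non-convex model. Its error term is linear in the model's predictions, so the contraction principle \cite{LedTal,MZ} removes the non-linearity at no cost.

For unknown $f$, we cover $\Lip_L$ in a weighted supremum norm, as is done in \cite{GTXHLM,ILTW}. We separate the contributions of $f$ and $\w$ to a Gaussian process following an idea of Boedihardjo \cite{Boe}. Our lower bounds hide a label at a point that one neuron can isolate, a device used with the hypercube in \cite{GHM} and with nearly orthogonal vectors, for $\ell_p$ loss with $p>2$, in \cite{ILTW}.

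\section{Preliminaries}
\textbf{Notation.} We write $[n]=\{1,\ldots,n\}$, $\e_i$ for a standard basis vector, and $\relu(t)=\max(t,0)$. Scalar functions act on vectors entrywise. Throughout, $\sigma_1,\sigma_2,\ldots$ are independent uniform signs, independent of all other randomness.

\medskip\noindent\textbf{Importance Sampling.} Fix a probability vector $p=(p_1,\ldots,p_n)$.

\begin{definition}[Sampling Matrix]\label{def:S}
Draw $i_1,\ldots,i_m$ independently from $p$. The associated sampling matrix $\bS\in\R^{m\times n}$ has $j^{\text{th}}$ row $\e_{i_j}^T/\sqrt{mp_{i_j}}$.
\end{definition}

The vector $\bS^T\bS\br=\sum_j\frac{r_{i_j}}{mp_{i_j}}\e_{i_j}$ depends on at most $m$ entries of $\br$. If $\h$ vanishes outside the support of $p$, then
\begin{equation}\label{eq:unbiased}
\E\,\langle\h,\bS^T\bS\br\rangle=\langle\h,\br\rangle .
\end{equation}

\noindent\textbf{Properties of Leverage Scores.} The leverage scores, our objectives, and our guarantees depend on $\X$ only through its column span. In proving upper bounds we therefore assume that $\X$ has orthonormal columns, replacing $d$ by the rank if necessary (the case $\X=\mathbf 0$ is trivial). Then
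\[
\|\X\w\|_2=\|\w\|_2,\qquad\tau_i=\|\x_i\|_2^2\le1,\qquad\textstyle\sum_i\tau_i=d .
\]

\noindent\textbf{Contraction.} We use the following standard form of the contraction principle \cite{LedTal,MZ}. Its short proof is recalled in Appendix~\ref{app}.

\begin{lemma}[Contraction]\label{lem:contr}
Let $a_1,\ldots,a_m,b$ be real functions on a non-empty set $\Theta$, and let $\phi_j:\R\to\R$ be $L_j$-Lipschitz. Then
\[
\E\sup_{\theta}\Big[\sum_j\sigma_j\phi_j(a_j(\theta))+b(\theta)\Big]\le\E\sup_\theta\Big[\sum_j\sigma_jL_ja_j(\theta)+b(\theta)\Big].
\]
\end{lemma}

\section{Main Result}
We describe the algorithm in notation that also covers Theorem~\ref{thm:ext}. A \emph{model} assigns to each parameter $\theta$ a prediction vector $\h_\theta\in\R^n$, with entries $h_\theta(i)$, and a penalty $\rho(\theta)\ge0$. The algorithm also receives probabilities $p$ and a number $\kappa\ge1$. For Theorem~\ref{thm:main}, these are
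\begin{equation}\label{eq:neuron}
\theta=\w,\qquad\h_\theta=f(\X\w),\qquad\rho(\theta)=L^2\|\X\w\|_2^2,\qquad p_i=\tau_i/d,\qquad\kappa=d .
\end{equation}

\begin{algorithm}[ht]
\caption{Active Learning by Residual Refitting}
\label{alg}
\raggedright
{\bfseries input}: Model $(\h_\theta,\rho)$, probabilities $p$, $\kappa\ge1$, accuracies $\gamma,\eps\in(0,1]$, query access to $\y$.\\
{\bfseries output}: A parameter $\theta$ for which $\h_\theta$ approximates $\y$.
\begin{algorithmic}[1]
\STATE Set $T=\lceil\log_2(2\kappa/\eps)\rceil$, $\eps_t=2^{T-t}\eps$ for $0\le t\le T$, and $m_t=\lceil32\kappa/(\gamma\eps_t)\rceil$ for $1\le t\le T$.
\STATE Draw independent sampling matrices $\bS_t\in\R^{m_t\times n}$, $1\le t\le T$, and query the sampled entries of $\y$.
\STATE Set $\bu_0=\mathbf 0$.
\FOR{$t=1,\ldots,T$}
\STATE Form the surrogate labels $\tilde\y_t=\bu_{t-1}+\bS_t^T\bS_t(\y-\bu_{t-1})$.
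\STATE Choose $\theta_t\in\argmin_\theta\ \|\h_\theta-\tilde\y_t\|_2^2+\frac{\eps_t}{2}\rho(\theta)$, and set $\bu_t=\h_{\theta_t}$.
\ENDFOR
\STATE {\bfseries return} $\theta_T$
\end{algorithmic}
\end{algorithm}

Each round labels \emph{all} $n$ points with the current fit, corrects these labels by a sampled estimate of the residual, and fits again. For the model \eqref{eq:neuron}, the objective is continuous and coercive, so a minimizer exists. We break ties by a fixed rule.

Two features distinguish this from minimizing a sampled loss. First, the term $\|f(\X\w)\|_2^2$ in the loss involves no labels, so we compute it exactly and need no embedding of the non-linear model. Second, the sampling error scales with the current residual, so it shrinks as the fit improves. We start with a deterministic inequality for one round.

\begin{claim}\label{claim:basic}
Let $\bu\in\R^n$, $\lambda>0$, $\tilde\y=\bu+\bS^T\bS(\y-\bu)$, and $\bxi=(\bS^T\bS-\I)(\y-\bu)$. If $\hat\theta$ minimizes $\|\h_\theta-\tilde\y\|_2^2+\lambda\rho(\theta)$, then for every $\theta$,
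\[
\|\h_{\hat\theta}-\y\|_2^2\le\|\h_\theta-\y\|_2^2+\lambda\rho(\theta)-2\langle\h_\theta,\bxi\rangle+\sup_{\theta'}\big[2\langle\h_{\theta'},\bxi\rangle-\lambda\rho(\theta')\big].
\]
\end{claim}
\begin{proof}
Since $\tilde\y=\y+\bxi$, we have $\|\h-\tilde\y\|_2^2=\|\h-\y\|_2^2-2\langle\h,\bxi\rangle+2\langle\y,\bxi\rangle+\|\bxi\|_2^2$ for every $\h$. The last two terms do not depend on $\h$, so optimality of $\hat\theta$ gives
\[
\|\h_{\hat\theta}-\y\|_2^2-2\langle\h_{\hat\theta},\bxi\rangle+\lambda\rho(\hat\theta)\le\|\h_\theta-\y\|_2^2-2\langle\h_\theta,\bxi\rangle+\lambda\rho(\theta).
\]
Rearrange, and bound $2\langle\h_{\hat\theta},\bxi\rangle-\lambda\rho(\hat\theta)$ by the supremum.
\end{proof}

\subsection{Concentration Bounds}
The supremum in Claim~\ref{claim:basic} measures how well the model can correlate with sampling noise after paying its penalty. The following property is all we need to bound it.

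\begin{definition}[Width]\label{def:width}
Let $\kappa\ge1$. A model has \emph{width at most $\kappa$} with respect to $p$ if the following hold.
\begin{enumerate}
\item[(a)] Every $\h_\theta$ vanishes outside the support of $p$ and satisfies $\|\h_\theta\|_2^2\le\kappa\rho(\theta)$.
\item[(b)] For all $m$, all $i_1,\ldots,i_m\in[n]$, and all $c_1,\ldots,c_m\in\R$,
\[
\E_{\bsig}\sup_\theta\Big[2\sum_{j=1}^m\sigma_jc_jh_\theta(i_j)-\rho(\theta)\Big]\le\kappa\sum_{j=1}^mc_j^2p_{i_j}.
\]
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:width}
For every $f\in\Lip_L$, the model \eqref{eq:neuron} has width at most $d$ with respect to $p_i=\tau_i/d$.
\end{lemma}

Lemma~\ref{lem:width} follows from contraction. Symmetrization then converts a width bound into a bound on the sampling noise.

\begin{lemma}\label{lem:noise}
Suppose a model has width at most $\kappa$ with respect to $p$, and let $\bS$ be a sampling matrix with $m$ rows drawn from $p$. For all fixed $\br\in\R^n$ and $\lambda>0$,
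\[
\E\sup_\theta\big[2\langle\h_\theta,(\bS^T\bS-\I)\br\rangle-\lambda\rho(\theta)\big]\le\frac{4\kappa}{\lambda m}\|\br\|_2^2 .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app}.

\subsection{Proof of Main Result}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that, on any model of width at most $\kappa$ for which the minimizers in Algorithm~\ref{alg} exist, the algorithm makes at most $68\kappa/(\gamma\eps)$ queries and
\begin{equation}\label{eq:general}
\E\,\|\bu_T-\y\|_2^2\le(1+\gamma)\|\h_\theta-\y\|_2^2+\eps\rho(\theta)\qquad\text{for every }\theta .
\end{equation}
By Lemma~\ref{lem:width}, this gives the first assertion of the theorem.

The choice of $T$ ensures that $T\ge1$ and $2\kappa\le\eps_0<4\kappa$. For $t\ge1$ we thus have $\kappa/(\gamma\eps_t)>1/2$, so $m_t\le34\kappa/(\gamma\eps_t)$. The number of queries is at most
\[
\sum_{t=1}^Tm_t\le\frac{34\kappa}{\gamma\eps}\sum_{t=1}^T2^{t-T}\le\frac{68\kappa}{\gamma\eps}.
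\]

Now fix $\theta$, and write $A=\|\h_\theta-\y\|_2^2$ and $E_t=\E\|\bu_t-\y\|_2^2$. Condition on $\bS_1,\ldots,\bS_{t-1}$. This fixes $\bu_{t-1}$ and does not change the distribution of $\bS_t$. Apply Claim~\ref{claim:basic} with $\bu=\bu_{t-1}$ and $\lambda=\eps_t/2$. The term $\langle\h_\theta,\bxi\rangle$ has conditional mean zero by \eqref{eq:unbiased}. By Lemma~\ref{lem:noise}, the supremum has conditional mean at most
\[
\frac{8\kappa}{\eps_tm_t}\|\y-\bu_{t-1}\|_2^2\le\frac\gamma4\|\y-\bu_{t-1}\|_2^2 .
\]
Averaging over the earlier rounds yields
\begin{equation}\label{eq:rec}
E_t\le A+\frac{\eps_t}2\rho(\theta)+\frac\gamma4E_{t-1}.
\end{equation}

We claim that $E_t\le2A+\eps_t\rho(\theta)$ for all $0\le t\le T$. For $t=0$, Definition~\ref{def:width}(a) gives
\[
E_0=\|\y\|_2^2\le2A+2\|\h_\theta\|_2^2\le2A+2\kappa\rho(\theta)\le2A+\eps_0\rho(\theta).
\]
If the claim holds for $t-1$, then \eqref{eq:rec}, $\eps_{t-1}=2\eps_t$, and $\gamma\le1$ give
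\[
E_t\le\Big(1+\frac\gamma2\Big)A+\Big(\frac{\eps_t}2+\frac{\gamma\eps_t}2\Big)\rho(\theta)\le(1+\gamma)A+\eps_t\rho(\theta).
\]
This completes the induction. At $t=T$, the last display is \eqref{eq:general}.

For the second assertion, run the algorithm with accuracies $\gamma/10$ and $\eps/10$. The random variable $\|f(\X\wh)-\y\|_2^2-\OPT$ is non-negative and has mean at most $\frac1{10}(\gamma\,\OPT+\eps L^2\|\X\w^*\|_2^2)$. By Markov's inequality, \eqref{eq:goal} holds with probability at least $9/10$.
\end{proof}

\subsection{Several Neurons and Unknown Non-Linearities}
To extend the result to another model, it suffices to bound its width. When $f$ is unknown, it can behave independently on rows of very different norms. Mixing in the uniform distribution limits the number of scales that matter to $O(\log(en/d))$. We prove the resulting bound in Appendix~\ref{app}.

\begin{lemma}\label{lem:unknown}
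The model with $\theta=(f,\w)\in\Lip_L\times\R^d$, $\h_\theta=f(\X\w)$, and $\rho(\theta)=L^2\|\X\w\|_2^2$ has width $O(d\log(en/d))$ with respect to $p_i=\frac{\tau_i}{2d}+\frac1{2n}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
Take $q$ models $(\h^{(k)},\rho_k)$, each of width at most $\kappa$ with respect to the same $p$. Their sum has parameter $\theta=(\theta^1,\ldots,\theta^q)$, prediction $\h_\theta=\sum_k\h^{(k)}_{\theta^k}$, and penalty $\rho(\theta)=\sum_k\rho_k(\theta^k)$. It has width at most $q\kappa$. Indeed, (a) holds because $\|\h_\theta\|_2^2\le q\sum_k\|\h^{(k)}_{\theta^k}\|_2^2$, and the supremum in (b) is the sum of the $q$ individual suprema.

Apply \eqref{eq:general} to this sum, using Lemma~\ref{lem:width} for (i) and Lemma~\ref{lem:unknown} for (ii). The required minimizers exist: the penalty confines the weights to a ball, each $f_k$ then matters only on a bounded closed interval, and $\Lip_L$ restricted to that interval is compact by the Arzel\`a--Ascoli theorem. Finally, $d\log(en/d)$ is increasing for $d\le n$, so our replacement of $d$ by the rank is harmless.
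\end{proof}

\section{Lower Bounds}
The hard instances for Theorem~\ref{thm:lower} have a single non-zero label. We first find $N=\Omega(d/\eps)$ points, each of which can be isolated by a neuron of small norm.

\begin{lemma}\label{lem:design}
In either setting of Theorem~\ref{thm:lower}, there are a matrix $\V\in\R^{N\times d}$, with $N\ge3$ and $N=\Omega(d/\eps)$, and vectors $\w_1,\ldots,\w_N$ such that
\[
f(\V\w_a)=\e_a\qquad\text{and}\qquad\|\V\w_a\|_2^2\le\frac1{8\eps}\qquad\text{for all }a\in[N].
\]
\end{lemma}

The constructions are in Appendix~\ref{app}. Repeating each point $\Theta(1/\gamma)$ times supplies the remaining factor.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $M=\lfloor1/(4\gamma)\rfloor+1$. Let $\X$ contain $M$ copies of each row of $\V$, indexed by $(a,j)\in[N]\times[M]$. Choose $(a,j)$ uniformly and set $\y=M\e_{(a,j)}$. For any $\w$, writing $\z=f(\V\w)$,
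\[
\|f(\X\w)-\y\|_2^2=M\|\z\|_2^2-2Mz_a+M^2=M\|\z-\e_a\|_2^2+M(M-1).
\]
So $\w_a$ is optimal, $\OPT=M(M-1)$, and $\|\X\w^*\|_2^2\le M/(8\eps)$. An output satisfying \eqref{eq:goal} must therefore have
\[
\|f(\V\wh)-\e_a\|_2^2\le\gamma(M-1)+\tfrac18\le\tfrac38 .
\]
Distinct basis vectors are at distance $\sqrt2>2\sqrt{3/8}$, so each output succeeds for at most one value of $a$.

Consider an algorithm that makes at most $m$ queries, and fix its random choices. Answer every query with $0$, and let $Q$ be the set queried and $\wh_0$ the output. Whenever $(a,j)\notin Q$, the run on $\y$ is identical and also returns $\wh_0$. The success probability is thus at most $m/(NM)+1/N$, and this remains true after averaging over the algorithm's choices. Since $N\ge3$, success with probability $2/3$ requires $m\ge NM/3=\Omega(d/(\gamma\eps))$.

The same argument with $M=1$ has $\OPT=0$ and gives $m\ge N/3=\Omega(d/\eps)$.
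\end{proof}

When $f$ is unknown, we can hide an independent sign at each of $\Omega(\log n)$ scales.

\begin{proof}[Proof of Theorem~\ref{thm:lower2}]
Let $\ell=\lfloor1/(32\eps)\rfloor$, so $16\le\ell\le d$. Place $\lfloor d/\ell\rfloor$ disjoint cliques of size $\ell$ on the vertex set $[d]$. They have $N=\Theta(d/\eps)$ edges in total, with $N\le d/(64\eps)$. For an edge $a$, let $\bv_a\in\{0,1\}^d$ indicate its two endpoints. Then $\langle\bv_a,\bv_a\rangle=2$, $\langle\bv_a,\bv_b\rangle\in\{0,1\}$ for $b\ne a$, and
\[
\sum_b\langle\bv_a,\bv_b\rangle^2=4+2(\ell-2)\le\frac1{16\eps}.
\]
Let $M=\lfloor1/(16\gamma)\rfloor+1$ and $K=\lfloor\frac12\log_9n\rfloor$. For each edge $b$, scale $k\in\{0,\ldots,K-1\}$, and $j\in[M]$, the matrix $\X$ has a \emph{group} $(b,k,j)$ of $9^k$ rows equal to $3^{-k}\bv_b$. Since $NM\le d/(\gamma\eps)\le\sqrt n$, this uses at most $NM9^K\le n$ rows. The remaining rows are zero.

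Independently and uniformly, choose an edge $a$ and, for each $k$, an index $j_k\in[M]$ and a sign $s_k$. Let $\y$ equal $Ms_k3^{-k}$ on group $(a,k,j_k)$ for each $k$, and $0$ elsewhere. For any $(f,\w)$, put $z_{b,k}=3^kf(3^{-k}\langle\bv_b,\w\rangle)$. Expanding as in the previous proof,
\begin{equation}\label{eq:scales}
\|f(\X\w)-\y\|_2^2=M\sum_{b,k}\big(z_{b,k}-s_k\mathbf 1[b=a]\big)^2+KM(M-1).
\end{equation}
Consider $\w=\bv_a$ and
\[
f(t)=\sum_{k=0}^{K-1}s_k\,\relu\big(3^{-k}-|t-2\cdot3^{-k}|\big).
\]
The summands are supported on the intervals $[3^{-k},3^{1-k}]$, which have disjoint interiors. Hence $f\in\Lip_1$, $f(3^{-k})=0$, and $f(2\cdot3^{-k})=s_k3^{-k}$. This pair makes the sum in \eqref{eq:scales} vanish, so $\OPT=KM(M-1)$ and $\|\X\w^*\|_2^2\le KM/(16\eps)$.

From now on, let $z_{b,k}$ refer to the algorithm's output, and let $W$ count the scales with $s_kz_{a,k}\le0$. If the output satisfies \eqref{eq:goal}, then
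\[
W\le\sum_k(z_{a,k}-s_k)^2\le K\big(\gamma(M-1)+\tfrac1{16}\big)\le K/8 .
\]
Success with probability $9/10$ therefore implies $\E W\le K/8+K/10<K/4$.

A non-adaptive algorithm with $m$ queries touches at most $m$ groups, chosen independently of $\y$. Each group carries a non-zero label with probability $1/(NM)$, so the expected number of signs observed is at most $m/(NM)$. Flipping an unobserved sign $s_k$ does not change the output, so such a scale contributes to $W$ with probability at least $1/2$. Thus $\E W\ge\frac12(K-m/(NM))$, which forces $m>NMK/2=\Omega(d\log(n)/(\gamma\eps))$.

For the last assertion, take $d=N=M=1$ and the single vector $\bv_a=1$. The same $f$ with weight $2$ shows that $\OPT=0$ and $\|\X\w^*\|_2^2\le4K$, so success again implies $W\le K/8$. An adaptive algorithm observes at most $m$ signs, and the others are uniform given its observations. Hence $K/4>\E W\ge(K-m)/2$, and $m>K/2=\Omega(\log n)$.
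\end{proof}

\section{Discussion and Future Work}
Theorems~\ref{thm:main} and~\ref{thm:lower} show that the worst-case query complexity of Problem~\ref{prob} is $\Theta(d/(\gamma\eps))$ for small $\eps$ and $d\ge32\ln(1/\eps)$. In this range, neither adaptivity nor a different sampling scheme improves on independent leverage score sampling by more than a constant factor. We have not determined the complexity in smaller dimensions.

Our results concern queries and not running time. Like earlier work, we assume that a non-convex fitting problem can be solved. Algorithm~\ref{alg} solves $O(\log(d/\eps))$ such problems, each on all $n$ rows, whereas minimizing a sampled loss involves only the sampled rows. The trade is favorable when labels dominate the cost. We do not know whether a single penalized fit to the sampled rows attains the bound of Theorem~\ref{thm:main}, and we have not compared the two methods experimentally.

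For one unknown non-linearity, Theorems~\ref{thm:ext} and~\ref{thm:lower2} match for non-adaptive algorithms in the stated range. An adaptive algorithm could locate the hidden edge in our hard instance first and then read the signs, so the adaptive complexity may be smaller. The optimal dependence on the number of neurons $q$ and on the failure probability also remains open.

\appendix
\section{Appendix}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:contr}]
We replace $\phi_j(a_j)$ by $L_ja_j$ one index at a time. Condition on all signs other than $\sigma_j$, and collect the remaining terms in a function $B(\theta)$. Then
\begin{align*}
\E_{\sigma_j}\sup_\theta\big[\sigma_j\phi_j(a_j(\theta))+B(\theta)\big]
&=\tfrac12\sup_{\theta,\theta'}\big[\phi_j(a_j(\theta))-\phi_j(a_j(\theta'))+B(\theta)+B(\theta')\big]\\
&\le\tfrac12\sup_{\theta,\theta'}\big[L_j|a_j(\theta)-a_j(\theta')|+B(\theta)+B(\theta')\big].
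\end{align*}
By the symmetry between $\theta$ and $\theta'$, dropping the absolute value does not change the last supremum. The resulting expression equals $\E_{\sigma_j}\sup_\theta[\sigma_jL_ja_j(\theta)+B(\theta)]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
If $p_i=0$, then $\x_i=\mathbf 0$ and $f(\langle\x_i,\w\rangle)=0$. Also $\|f(\X\w)\|_2^2\le L^2\|\X\w\|_2^2$. This proves (a).

For (b), apply Lemma~\ref{lem:contr} with $\phi_j=2c_jf$ and $a_j(\w)=\langle\x_{i_j},\w\rangle$. With $\z=\sum_j\sigma_j|c_j|\x_{i_j}$, we get
\begin{align*}
\E\sup_\w\Big[2\sum_j\sigma_jc_jf(\langle\x_{i_j},\w\rangle)-L^2\|\w\|_2^2\Big]
&\le\E\sup_\w\big[2L\langle\z,\w\rangle-L^2\|\w\|_2^2\big]\\
&=\E\|\z\|_2^2=\sum_jc_j^2\tau_{i_j}=d\sum_jc_j^2p_{i_j}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $c_j=r_{i_j}/(mp_{i_j})$ and $U_j(\theta)=c_jh_\theta(i_j)$. Let $U_j'$ be defined in the same way from an independent sample. By \eqref{eq:unbiased}, $\langle\h_\theta,(\bS^T\bS-\I)\br\rangle=\sum_j(U_j(\theta)-\E U_j'(\theta))$. All suprema below are finite by Definition~\ref{def:width}(a). By Jensen's inequality, the quantity to be bounded is at most
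\begin{align*}
\E\sup_\theta\Big[2\sum_j\big(U_j(\theta)-U_j'(\theta)\big)-\lambda\rho(\theta)\Big]
&=\E\sup_\theta\Big[2\sum_j\sigma_j\big(U_j(\theta)-U_j'(\theta)\big)-\lambda\rho(\theta)\Big]\\
&\le2\,\E\sup_\theta\Big[2\sum_j\sigma_jU_j(\theta)-\frac\lambda2\rho(\theta)\Big]\\
&=\lambda\,\E\sup_\theta\Big[2\sum_j\sigma_j\frac{2c_j}\lambda h_\theta(i_j)-\rho(\theta)\Big]
\le\frac{4\kappa}\lambda\,\E\sum_jc_j^2p_{i_j}.
\end{align*}
The first step uses that swapping $U_j$ with $U_j'$ preserves the joint distribution. The second splits the penalty equally between the two samples. The last applies Definition~\ref{def:width}(b) conditionally on the indices. Finally,
\[
\E\sum_jc_j^2p_{i_j}=m\sum_{i:p_i>0}p_i\cdot\frac{r_i^2}{m^2p_i^2}\cdot p_i\le\frac{\|\br\|_2^2}m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unknown}]
We use three standard facts about Gaussian variables \cite{BLM,Ver}.
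\begin{itemize}
\item The expected maximum of $N$ standard Gaussians is at most $\sqrt{2\ln N}$.
\item (Poincar\'e.) A $\nu$-Lipschitz function of a standard Gaussian vector has variance at most $\nu^2$.
\item (Sudakov--Fernique.) If centered Gaussian processes on a finite set satisfy $\E(A_s-A_t)^2\le\E(B_s-B_t)^2$ for all $s,t$, then $\E\max_tA_t\le\E\max_tB_t$.
\end{itemize}
Condition (a) is immediate. For (b), replacing $(f,\w)$ by $(f(\cdot/L),L\w)$ lets us assume $L=1$. Fix the indices $i_j$ and coefficients $c_j$, and set
\[
\alpha=\sqrt{d/n}\le1,\qquad\Lambda=\ln(e/\alpha),\qquad\nu^2=\sum_jc_j^2\max(\|\x_{i_j}\|_2,\alpha)^2\le2d\sum_jc_j^2p_{i_j}.
\]
It suffices to bound the left side of (b) by $O(\Lambda\nu^2)$.

\medskip\noindent\emph{Step 1: Reduction to a Gaussian supremum.} For $\z\in\R^m$, define
\[
G(\z)=\sup_{f\in\Lip_1,\ \|\w\|_2\le1}\ \sum_jz_jc_jf(\langle\x_{i_j},\w\rangle).
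\]
This is a seminorm, and it is $\nu$-Lipschitz because $|f(\langle\x_i,\w\rangle)|\le\|\x_i\|_2$. If $f\in\Lip_1$ and $s>0$, then $t\mapsto f(st)/s$ is also in $\Lip_1$. Hence $\sum_j\sigma_jc_jf(\langle\x_{i_j},\w\rangle)\le\|\w\|_2\,G(\bsig)$ for all $\w\in\R^d$. The supremum in (b) is therefore at most $\sup_{s\ge0}[2sG(\bsig)-s^2]=G(\bsig)^2$.

Let $\g\in\R^m$ be standard Gaussian. Conditioning on its signs and applying Jensen's inequality, followed by the Poincar\'e inequality, gives
\[
\E\,G(\bsig)^2\le\frac\pi2\,\E\,G(\g)^2\le\frac\pi2\big((\E\,G(\g))^2+\nu^2\big).
\]
It remains to show that $\E\,G(\g)=O(\nu\sqrt\Lambda)$.

\medskip\noindent\emph{Step 2: Covering the non-linearities.} Let $\|f\|_*=\sup_{|t|\le1}|f(t)|/\max(|t|,\alpha)$, so that $\|f\|_*\le1$ on $\Lip_1$. We claim that for $\eta\in(0,1]$, the set $\Lip_1$ has an $\eta$-net in $\|\cdot\|_*$ of size at most $2^{10\Lambda/\eta}$. We use the zigzag construction of \cite{KT} on a non-uniform grid.

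Let $t_0=0$ and $t_{k+1}=t_k+\Delta_k$, where $\Delta_k=\frac\eta3\max(t_k,\alpha)$ is non-decreasing in $k$. Since $\ln(1+\eta/3)\ge\eta/4$, the number of cells needed to cover $[0,1]$ is at most
\[
\lceil3/\eta\rceil+\lceil4\ln(1/\alpha)/\eta\rceil\le5\Lambda/\eta .
\]
Given $f\in\Lip_1$, define a continuous $\tilde f$ with $\tilde f(0)=0$ whose slope on $[t_k,t_{k+1}]$ is $+1$ if $\tilde f(t_k)\le f(t_{k+1})$, and $-1$ otherwise. Then $|\tilde f(t_k)-f(t_k)|\le\Delta_k$ by induction. Indeed, this bound implies $|\tilde f(t_k)-f(t_{k+1})|\le2\Delta_k$, and a step of length $\Delta_k$ toward $f(t_{k+1})$ leaves an error of at most $\Delta_k\le\Delta_{k+1}$. For $t\in[t_k,t_{k+1}]$, it follows that
\[
|\tilde f(t)-f(t)|\le3\Delta_k\le\eta\max(t,\alpha).
\]
Treat $[-1,0]$ symmetrically. The function $\tilde f$ is determined by at most $10\Lambda/\eta$ signs, which proves the claim.

\medskip\noindent\emph{Step 3: Separating $f$ from $\w$.} For $\ell\ge0$, let $\mathcal N_\ell$ be the net for $\eta=2^{-\ell}$, and let $\pi_\ell(f)\in\mathcal N_\ell$ be the approximation of $f$. Take independent standard Gaussians $g'_{\ell,\phi}$, for $\ell\ge0$ and $\phi\in\mathcal N_\ell$, that are also independent of $\g$. Define
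\[
Y_f=4\sum_{\ell\ge0}2^{-\ell}g'_{\ell,\pi_\ell(f)} .
\]
Suppose $D=\|f-f'\|_*>0$. As $D\le2$, some $\ell\ge0$ satisfies $D/4\le2^{-\ell}<D/2$. For this $\ell$ we have $\pi_\ell(f)\ne\pi_\ell(f')$, so $\E(Y_f-Y_{f'})^2\ge32\cdot4^{-\ell}\ge2D^2$. The bound $\E(Y_f-Y_{f'})^2\ge2D^2$ is trivial when $D=0$.

For $f\in\Lip_1$ and $\|\w\|_2\le1$, let
\[
A_{f,\w}=\sum_jg_jc_jf(\langle\x_{i_j},\w\rangle),\qquad B_{f,\w}=\sqrt2\sum_jg_jc_j\langle\x_{i_j},\w\rangle+\nu Y_f .
\]
Since $|\langle\x_i,\w'\rangle|\le\|\x_i\|_2\le1$ whenever $\|\w'\|_2\le1$,
\[
|f(\langle\x_i,\w\rangle)-f'(\langle\x_i,\w'\rangle)|\le|\langle\x_i,\w-\w'\rangle|+\|f-f'\|_*\max(\|\x_i\|_2,\alpha).
\]
Therefore
\[
\E(A_{f,\w}-A_{f',\w'})^2\le2\sum_jc_j^2\langle\x_{i_j},\w-\w'\rangle^2+2\nu^2\|f-f'\|_*^2\le\E(B_{f,\w}-B_{f',\w'})^2 .
\]
The variable $G(\g)=\sup A_{f,\w}$ is a supremum of linear functions indexed by a bounded subset of $\R^m$, so it is a monotone limit of maxima over finite subsets. The Sudakov--Fernique inequality gives
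\begin{align*}
\E\,G(\g)&\le\sqrt2\,\E\Big\|\sum_jg_jc_j\x_{i_j}\Big\|_2+4\nu\sum_{\ell\ge0}2^{-\ell}\sqrt{2\ln|\mathcal N_\ell|}\\
&\le\sqrt2\,\nu+4\nu\sqrt{14\Lambda}\sum_{\ell\ge0}2^{-\ell/2}\le53\,\nu\sqrt\Lambda.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
\emph{The case $f(t)=\relu(t-1)$.} Let $N=\lfloor d/(512\eps)\rfloor\ge d\ge3$. Draw $\bv_1,\ldots,\bv_{2N}$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, the probability that some pair has inner product above $1/2$ is at most
\[
2N^2e^{-d/8}\le\frac2{512^2}\,d^2e^{-d/16}<\frac12 .
\]
Here we used $\eps^{-2}\le e^{d/16}$ and $d^2e^{-d/16}\le(32/e)^2$. Also $\E\sum_{a\ne b}\langle\bv_a,\bv_b\rangle^2\le4N^2/d$, so this sum is at most $8N^2/d$ with probability at least $1/2$.

Fix an outcome in which the sum obeys this bound and all pairwise inner products are at most $1/2$. At least $N$ indices $a$ then satisfy $\sum_{b\ne a}\langle\bv_a,\bv_b\rangle^2\le8N/d$. Use $N$ of these vectors as the rows of $\V$, and let $\w_a=2\bv_a$. The vector $\V\w_a$ equals $2$ in position $a$ and is at most $1$ elsewhere, so $f(\V\w_a)=\e_a$. Moreover,
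\[
\|\V\w_a\|_2^2\le4+\frac{32N}d\le4+\frac1{16\eps}\le\frac1{8\eps}.
\]

\medskip\noindent\emph{The case $f=\relu$.} We use DeVore's polynomial construction \cite{DeV}. Let $k=2\beta+2$ and $N=\lfloor d/(256k^2\eps)\rfloor\le d^{\beta+1}$. By Bertrand's postulate there is a prime $P\in[\sqrt d/2,\sqrt d]$. For $d$ sufficiently large in terms of $\beta$, we have $N\ge3$, $P\ge2k$, and $P^{k+1}\ge(d/4)^{\beta+3/2}\ge N$.

Choose $N$ distinct polynomials of degree at most $k$ over $\mathbb F_P$. Let row $\bv_a$ of $\V$ be the indicator vector of the graph of the $a^{\text{th}}$ polynomial in $\mathbb F_P^2$, padded with zeros to length $d$. Each row has exactly $P$ ones, and $0\le\langle\bv_a,\bv_b\rangle\le k$ for $a\ne b$. With $\mathbf 1$ the all-ones vector, set
\[
\w_a=\frac{\bv_a-(k/P)\mathbf 1}{P-k},\qquad\text{so that}\qquad\langle\bv_b,\w_a\rangle=\frac{\langle\bv_a,\bv_b\rangle-k}{P-k}.
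\]
This inner product is $1$ for $b=a$ and lies in $[-2k/P,0]$ otherwise. Hence $\relu(\V\w_a)=\e_a$, and
\[
\|\V\w_a\|_2^2\le1+\frac{4k^2N}{P^2}\le1+\frac{16k^2N}d\le1+\frac1{16\eps}\le\frac1{8\eps}.\qedhere
\]
\end{proof}

\end{document}
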